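# A short proof of the person-by-person optimality of max-scheduling for two independent or equal-variance Gaussian sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scheduler sees two zero-mean jointly Gaussian variables and forwards one of them to a remote estimator, which must reconstruct both in mean square. A theorem of Vasconcelos and Mitra states that forwarding the variable of larger magnitude, and estimating by the induced conditional mean, is person-by-person optimal when the variables are independent or have equal variances. We give a short, self-contained proof. In the correlated case, the two errors between which the scheduler chooses are themselves means of truncated Gaussian distributions. One comparison of their locations and endpoints then settles the problem. We also show by an example that, for independent sources of equal variance, this policy pair is not globally optimal.

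## I. Introduction

When two sensors share a link that carries one packet at a time, the choice of packet can depend on the measured values. The choice then tells the receiver something about the measurement that was withheld. As in Witsenhausen's counterexample [1], this *signaling* couples the two decision makers. Even verifying that two given policies are best responses to each other can take work.

Vasconcelos and Mitra introduced this problem in [2] and developed it in [3]. Their main results, Theorems 1 and 2 of [3], concern *max-scheduling*, which sends the measurement of larger magnitude. The first theorem, on independent sources, follows quickly from symmetry. The difficulty lies in the second, on correlated sources of equal variance, where the induced estimator $\eta$ is a nonlinear ratio of Gaussian integrals. Later work treats data-driven design [4] and the numerical search for better policies [5]. We know of no other proof of the second theorem.

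The argument in [3] has two stages. First, the functions $\xi\pm\eta(\xi)$ are shown to be monotone by writing them as integrals of conditional tail probabilities and differentiating those probabilities. Then the difference of the two squared errors is factored, and its sign is determined on eight regions of the plane. All our comparisons refer to the arXiv text of [3]; we have not consulted the journal version.

Our approach replaces both stages by a direct comparison of the two errors. It uses only the fact that the mean of a truncated Gaussian moves to the right when its location or either endpoint does. This fact is classical, being a case of the ordering of distributions by monotone likelihood ratio [6], and we include its short proof.

### A. Contributions and Organization

- We prove Theorems 1 and 2 of [3] at full strength, without using any result of that paper. The correlated case reduces to the single inequality (8).
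- The new proof avoids a derivative inequality in Appendix A of [3] that fails for positive correlation. We also confirm the lemma which that inequality was meant to establish.
- For independent sources of equal variance, we prove that the conclusion cannot be strengthened to global optimality. Numerical evidence for this appears in [5].

Sections II and III state the problem and the theorems. Section IV treats independent sources and gives the example, which the proofs do not use. Section V treats correlated sources, and Section VI concludes. The Appendix discusses the earlier monotonicity lemma.

### B. Notation

Upper case letters denote random variables, and lower case letters their values. We write $\mathbf P$ for probability, $\mathbf E$ for expectation, and $\mathcal N(\mu,s^2)$ for the Gaussian law with mean $\mu$ and variance $s^2$. To *truncate* a law to an interval is to condition it on that interval. The indices $i,j$ always satisfy $\{i,j\}=\{1,2\}$.

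## II. Problem formulation

Let $X=(X_1,X_2)$ be a zero-mean Gaussian vector with variances $\sigma_1^2,\sigma_2^2>0$ and correlation coefficient $\rho\in(-1,1)$. This includes the range $\rho\in[0,1)$ considered in [3].

A *scheduling policy* is a measurable map $\mathcal U:\mathbb R^2\to\{1,2\}$. With $U=\mathcal U(X)$, the estimator receives $Y=(U,X_U)$. An *estimation policy* is a measurable map $\mathcal E:\{1,2\}\times\mathbb R\to\mathbb R^2$. The cost of a pair of policies is

$$\mathcal J(\mathcal U,\mathcal E)\overset{\rm def}{=}\mathbf E\big[\|X-\mathcal E(Y)\|^2\big].\tag{1}$$

### A. Notions of optimality

A pair $(\mathcal U^\star,\mathcal E^\star)$ is *globally optimal* if it minimizes (1). It is *person-by-person optimal* if, for all $\mathcal U$ and $\mathcal E$,

$$\mathcal J(\mathcal U^\star,\mathcal E^\star)\le\mathcal J(\mathcal U^\star,\mathcal E)\quad\text{and}\quad\mathcal J(\mathcal U^\star,\mathcal E^\star)\le\mathcal J(\mathcal U,\mathcal E^\star).\tag{2}$$

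## III. Main results

The following policies and theorems are due to Vasconcelos and Mitra [3].

**Definition 1 (max-scheduling).** Set $\mathcal U^{\max}(x)=1$ if $|x_1|\ge|x_2|$, and $\mathcal U^{\max}(x)=2$ otherwise.

**Definition 2 (mean-estimation).** Set $\mathcal E^{\rm mean}(1,\xi)=(\xi,0)$ and $\mathcal E^{\rm mean}(2,\xi)=(0,\xi)$.

**Definition 3 (soft-thresholding estimation).** When $\sigma_1^2=\sigma_2^2=\sigma^2$, let $s^2=\sigma^2(1-\rho^2)$. Let $\eta(0)=0$ and

$$\eta(\xi)\overset{\rm def}{=}\frac{\int_{-|\xi|}^{|\xi|}\tau\,e^{-(\tau-\rho\xi)^2/(2s^2)}\,d\tau}{\int_{-|\xi|}^{|\xi|}e^{-(\tau-\rho\xi)^2/(2s^2)}\,d\tau},\qquad\xi\ne0.\tag{3}$$

Set $\mathcal E^{\rm soft}(1,\xi)=(\xi,\eta(\xi))$ and $\mathcal E^{\rm soft}(2,\xi)=(\eta(\xi),\xi)$.

**Theorem 1.** *For $\rho=0$ and arbitrary $\sigma_1^2,\sigma_2^2>0$, the pair $(\mathcal U^{\max},\mathcal E^{\rm mean})$ is person-by-person optimal.*

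**Theorem 2.** *For $\sigma_1^2=\sigma_2^2>0$ and arbitrary $\rho\in(-1,1)$, the pair $(\mathcal U^{\max},\mathcal E^{\rm soft})$ is person-by-person optimal.*

## IV. Independent observations

Like [3], we start from the usual conditional-mean and nearest-neighbor conditions of quantization theory. One statement serves both theorems.

**Lemma 1 (Verification).** *For $\xi\neq0$, let $\eta_j(\xi)$ be the mean of the conditional law of $X_j$ given $X_i=\xi$, truncated to $[-|\xi|,|\xi|]$, and let $\eta_j(0)=0$. Define $\mathcal E^\star(1,\xi)=(\xi,\eta_2(\xi))$ and $\mathcal E^\star(2,\xi)=(\eta_1(\xi),\xi)$. If*

$$|x_j-\eta_j(x_i)|\le|x_i-\eta_i(x_j)|\quad\text{whenever }0<|x_j|\le|x_i|,\tag{4}$$

*then $(\mathcal U^{\max},\mathcal E^\star)$ is person-by-person optimal.*

*Proof.* Under $\mathcal U^{\max}$, and apart from ties, receiving $(i,\xi)$ means that $X_i=\xi$ and $|X_j|\le|\xi|$. Hence $\mathcal E^\star(Y)=\mathbf E[X\mid Y]$ almost surely. The conditional mean minimizes mean-squared error, which gives the first inequality in (2).

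Under $\mathcal E^\star$, sending $x_i$ costs $(x_j-\eta_j(x_i))^2$. By (4), $\mathcal U^{\max}$ takes a cheapest action at every $x$ outside the null set $\{x_1x_2=0\}$. Taking expectations gives the second inequality in (2). ∎

*Proof of Theorem 1.* Given $X_i=\xi$, the variable $X_j$ has law $\mathcal N(0,\sigma_j^2)$. Its truncation to a symmetric interval has mean zero. Thus $\mathcal E^\star=\mathcal E^{\rm mean}$, and the inequality in (4) reads $|x_j|\le|x_i|$. ∎

### A. An illustrative example

Remark 2 of [3] conjectures that the pairs in both theorems are globally optimal. For independent sources of equal variance the two pairs coincide. In this case, with unit variances, Vasconcelos and Zhang [5, Table I] report a numerically trained policy with validation cost $0.303$, below the max-scheduling cost $1-2/\pi\approx0.363$. The following exact argument uses the index $U$ to signal a sign, in the spirit of [1].

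**Proposition 1.** *If $\rho=0$ and $\sigma_1^2=\sigma_2^2$, then $(\mathcal U^{\max},\mathcal E^{\rm mean})$ is not globally optimal.*

*Proof.* Scale the variances to one and let $c=\mathbf E|X_1|=\sqrt{2/\pi}$. The variables $X_1+X_2$ and $X_1-X_2$ are independent with law $\mathcal N(0,2)$, so

$$\mathcal J(\mathcal U^{\max},\mathcal E^{\rm mean})=\mathbf E\big[\min\{X_1^2,X_2^2\}\big]=1-\tfrac12\mathbf E\big[|X_1+X_2|\,|X_1-X_2|\big]=1-c^2.$$

Now send $X_1$ if $X_1X_2>0$ and $X_2$ otherwise, and use the estimator

$$\mathcal E(1,\xi)=(\xi,\,c\operatorname{sgn}\xi),\qquad\mathcal E(2,\xi)=(-c\operatorname{sgn}\xi,\,\xi).$$

The withheld variable $X_j$ is almost surely estimated by $c\operatorname{sgn}X_j$. Signs and magnitudes are independent, so the cost is again $\mathbf E[(|X_1|-c)^2]=1-c^2$.

This scheduler can be improved. On the set $\{x_1>0,\ x_2>x_1+2c\}$ it pays $(x_2-c)^2$, whereas sending $x_2$ would cost only $(x_1+c)^2$. The set has positive probability, so switching the decision there gives a cost strictly below $1-c^2$. ∎

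## V. The symmetric correlated case

Let $\sigma_1^2=\sigma_2^2$, and let $s^2$ be as in Definition 3. For $\mu\in\mathbb R$ and $a<b$, define

$$\mathcal M(\mu,a,b)\overset{\rm def}{=}\frac{\int_a^b\tau\,e^{-(\tau-\mu)^2/(2s^2)}\,d\tau}{\int_a^be^{-(\tau-\mu)^2/(2s^2)}\,d\tau}.\tag{5}$$

This is the mean of $\mathcal N(\mu,s^2)$ truncated to $[a,b]$.

**Lemma 2 (Ordering of truncated means).** *Let $a<b$ and $a'<b'$. If $\mu\le\mu'$, $a\le a'$ and $b\le b'$, then $\mathcal M(\mu,a,b)\le\mathcal M(\mu',a',b')$.*

*Proof.* Let $p$ be the truncated density. The quotient rule applied to (5) gives

$$\frac{\partial\mathcal M}{\partial b}=(b-\mathcal M)\,p(b),\qquad\frac{\partial\mathcal M}{\partial a}=(\mathcal M-a)\,p(a),\qquad\frac{\partial\mathcal M}{\partial\mu}=\frac1{s^2}\int_a^b(\tau-\mathcal M)^2p(\tau)\,d\tau.\tag{6}$$

All three are positive, since $a<\mathcal M<b$. Raise $b$ to $b'$, then $a$ to $a'$, and then $\mu$ to $\mu'$. ∎

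*Proof of Theorem 2.* Given $X_i=\xi$, the variable $X_j$ has law $\mathcal N(\rho\xi,s^2)$. Hence $\eta_1=\eta_2=\eta$ and $\mathcal E^\star=\mathcal E^{\rm soft}$ in Lemma 1, and it remains to check (4).

The substitution $\tau\mapsto-\tau$ in (3) shows that $\eta$ is odd. Exchanging the indices and replacing $x$ by $-x$ if necessary, we may take $i=1$ and $0<|x_2|\le x_1$.

If $Z$ has law $\mathcal N(\rho v,s^2)$ truncated to $[-|v|,|v|]$, then $u-Z$ is also a truncated Gaussian. Taking its mean gives

$$u-\eta(v)=\mathcal M\big(u-\rho v,\ u-|v|,\ u+|v|\big),\qquad u\in\mathbb R,\ v\ne0.\tag{7}$$

Apply (7) with $(u,v)=\pm(x_2,x_1)$ and with $(u,v)=(x_1,x_2)$. For either sign,

$$\begin{aligned}\pm\big(x_2-\eta(x_1)\big)&=\mathcal M\big(\pm(x_2-\rho x_1),\ \pm x_2-x_1,\ \pm x_2+x_1\big)\\&\le\mathcal M\big(x_1-\rho x_2,\ x_1-|x_2|,\ x_1+|x_2|\big)=x_1-\eta(x_2).\end{aligned}\tag{8}$$

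The inequality follows from Lemma 2, because:

- the location increases by $(1\pm\rho)(x_1\mp x_2)\ge0$;
- the left endpoints satisfy $\pm x_2-x_1\le0\le x_1-|x_2|$;
- the right endpoints satisfy $\pm x_2+x_1\le x_1+|x_2|$.

Therefore $|x_2-\eta(x_1)|\le x_1-\eta(x_2)$, which proves (4). ∎

## VI. Conclusions

For two zero-mean Gaussian sources of equal variance, both errors available to the scheduler are truncated Gaussian means. Max-scheduling is a best response to its own conditional-mean estimator because the locations and endpoints of these two distributions are ordered. No factorization, partition of the plane, or bound on the slope of $\eta$ is needed. For independent sources of equal variance the pair is not globally optimal, and we do not determine the global optimum.

## Appendix: The earlier monotonicity lemma

Nothing in this appendix is used above. Lemma 5 of [3] states that $\xi-\eta(\xi)$ and $\xi+\eta(\xi)$ are nondecreasing. Its proof takes $Z\sim\mathcal N(\rho\alpha,s^2)$, sets $f_t(\alpha)=\mathbf P(\alpha-t\le Z\le\alpha)$, and asserts that $f_t'(\alpha)\le0$ for $0\le t\le2\alpha$. However, with $\varphi$ the density of $\mathcal N(0,s^2)$,

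$$f_t'(\alpha)=(1-\rho)\big[\varphi\big((1-\rho)\alpha\big)-\varphi\big((1-\rho)\alpha-t\big)\big].$$

This is positive for $2(1-\rho)\alpha<t\le2\alpha$, a nonempty range whenever $\rho>0$ and $\alpha>0$.

The lemma is nevertheless true. For nonzero $\xi,\zeta$ and $d=|\xi-\zeta|$, Lemma 2 gives

$$\eta(\xi)=\mathcal M(\rho\xi,-|\xi|,|\xi|)\le\mathcal M(\rho\zeta+d,\,-|\zeta|+d,\,|\zeta|+d)=\eta(\zeta)+d.$$

Since also $|\eta(\xi)-\eta(0)|\le|\xi|$, the function $\eta$ is 1-Lipschitz, which is equivalent to the lemma. This step uses the observation of Crandall and Tartar [7] that order-preserving maps which commute with translations are nonexpansive. The lemma can also be viewed as a case of Efron's monotonicity theorem [8], applied to the independent half-normal variables $|X_1+X_2|$ and $|X_1-X_2|$, whose sum is $2\max\{|X_1|,|X_2|\}$.

## References

[1] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, no. 1, pp. 131–147, 1968.

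[2] M. M. Vasconcelos and U. Mitra, "Observation-driven sensor scheduling," in *Proc. IEEE Int. Conf. Communications*, 2017.

[3] M. M. Vasconcelos and U. Mitra, "Observation-driven scheduling for remote estimation of two Gaussian sources," arXiv:1804.01709, 2018. Journal version: "Observation-driven scheduling for remote estimation of two Gaussian random variables," *IEEE Trans. Control Netw. Syst.*, vol. 7, no. 1, pp. 232–244, 2020.

[4] M. M. Vasconcelos and U. Mitra, "Data-driven sensor scheduling for remote estimation in wireless networks," *IEEE Trans. Control Netw. Syst.*, vol. 8, no. 2, pp. 725–737, 2021.

[5] M. M. Vasconcelos and Y. Zhang, "Neuroscheduling for remote estimation," arXiv:2405.10892, 2024.

[6] E. L. Lehmann, "Ordered families of distributions," *Ann. Math. Statist.*, vol. 26, no. 3, pp. 399–419, 1955.

[7] M. G. Crandall and L. Tartar, "Some relations between nonexpansive and order preserving mappings," *Proc. Amer. Math. Soc.*, vol. 78, no. 3, pp. 385–390, 1980.

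[8] B. Efron, "Increasing properties of Pólya frequency functions," *Ann. Math. Statist.*, vol. 36, no. 1, pp. 272–279, 1965.
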